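\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title{A cutoff in the sampling lag for density estimation\\ along expanding maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Let $F$ be an unknown expanding map of the circle, of degree $D\ge2$ and H\"older regularity $\rho+1$. It preserves a unique probability density $f$, which has regularity $\rho$. We record a stationary orbit once every $k$ steps:
\begin{equation}\label{model}
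X_1\sim f,\qquad X_{i+1}=F^k(X_i)\bmod 1,\qquad 1\le i<n.
\end{equation}
The lag $k$ is known and may depend on $n$. This paper studies how the minimax rate for estimating $f$ depends on $k$. The question joins two examples that Ragache \& Wintenberger treat separately in \cite{RW}:
\begin{itemize}
\item dynamical systems, for which pairs of observations have no joint density;
\item sampled processes, whose dependence is weakened by spacing the observations.
\end{itemize}

With independent observations, the minimax rate in $\mathbb L^2$ is
\begin{equation}\label{iid}
n^{-\rho/(2\rho+1)}
\end{equation}
(see \cite{Ts}). Kernel and wavelet estimators for dynamical systems are studied in \cite{BG,Pr,RW,GW,HSFS}, where the goal is to approach (\ref{iid}). Ragache \& Wintenberger regard the independent rates as the best attainable, and they stress that the observation scheme affects the rate.

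For $k=1$ the data carry other information. The pairs $(X_i,X_{i+1})$ lie on the graph of $F$, which can be reconstructed from them; see Guerre \& Ma\"es \cite{GM}, Adams \& Nobel \cite{AN}, Fernando \& Zou \cite{FZ} and the survey \cite{MMP}. Interpolation suggests the rate $n^{-\rho}$ for $f$, and we claim no novelty in this case. For larger $k$ the pairs lie on the graph of $F^k$, which winds $D^k$ times around the circle. When $D^k\gg n$, many turns occur between neighbouring sample points, and interpolation fails.

We prove that the fast rate survives far beyond this point, and then disappears abruptly. Consider first the maps that are smoothly conjugate to $x\mapsto Dx$. If $\rho\ge2$, the minimax risk is
\begin{equation}\label{cutoff}
\begin{cases}
n^{-\rho}\ \text{up to logarithms}&\text{for } k\le k_n^*-C\log\log n,\\[2pt]
n^{-\rho/(2\rho+1)}\ \text{up to constants}&\text{for } k\ge k_n^*+C\log\log n,
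\end{cases}
\qquad k_n^*=\frac{(\rho+1)\log n}{\log D}.
\end{equation}
Both statements also hold for general expanding maps, with $D$ replaced in the first one by an upper bound on the expansion rate (Theorems~\ref{th1} and~\ref{th2}). The condition $\rho\ge2$ is necessary: for $\rho<2$ the exponent has no jump at $k_n^*$ (Theorem~\ref{th3}).

The upper bound alternates two steps. The first is the Occam argument of \cite{BEHW}: a member of a short list that fits fresh data predicts $F^k$ at most points. The second uses deck transformations to show that such predictors form a still shorter list. For the lower bound, a random change of coordinates hides the relations (\ref{model}), and we count the Fourier modes that it fails to remove. This is close in spirit to the smoothing of lattices by Micciancio \& Regev \cite{MR}. The count borrows the idea of neutral clusters from the study of Coulomb gases \cite{FS}. All-or-nothing transitions are known in other noiseless problems \cite{NZ}, but we know of no earlier result that locates one in the sampling lag of a nonparametric problem.

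Section~\ref{sec:main} defines the class of maps and states the theorems. Section~\ref{sec:models} gives examples. Four lemmas and the proofs of the theorems occupy Section~\ref{sec:proofs}.

\section{Main results}\label{sec:main}

\subsection{Expanding maps}

For $\alpha>0$, a function belongs to $C^\alpha$ if it has $\lceil\alpha\rceil-1$ bounded derivatives and the last one is H\"older of order $\alpha+1-\lceil\alpha\rceil$. We identify a circle map with its lift to $\R$. Fix $\rho>0$, an integer $D\ge2$, and real numbers $1<\lambda\le D\le\Lambda$ and $M>D$.

\begin{definition}
The class $\cE$ consists of the maps $F:\R\to\R$ such that
\begin{itemize}
\item[] {\rm[H1]:} $F(0)=0$, $F(x+1)=F(x)+D$ and $\|F'\|_{C^\rho}\le M$;
\item[] {\rm[H2]:} $M^{-1}\lambda^j\le (F^j)'\le M\Lambda^j$ for all $j\ge1$.
\end{itemize}
\end{definition}

After a rotation, every orientation preserving expanding circle map of class $C^{\rho+1}$ belongs to such a class. The following classical properties hold uniformly over $\cE$.

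\begin{description}
\item[(a) Distortion.] Fix $A>0$. If $|F^j(x)-F^j(y)|\le A$, then $(F^j)'(x)\le C_A(F^j)'(y)$. With $g=(F^j)'(x)$, the function $t\mapsto g^{-1}(F^j)'(x+t/g)$ is at least $1/C_A$ on $[-A,A]$, and its $C^\rho$ norm there is at most $C_A$.
\item[(b) Mixing.] The invariant density $f_F$ is unique, bounded below and bounded in $C^\rho$. There is $\kappa<1$ such that the transfer operator $\mathcal L$ satisfies, for Lipschitz $v$ on $[0,1]$,
\[
\Big\|\mathcal L^jv-f_F\int v\Big\|_\infty\le C\kappa^j\big(\|v\|_\infty+\operatorname{Lip}v\big).
\]
\end{description}
Property (a) comes from the formula $\log(F^{-j})'=-\sum_{i=1}^j\log F'\circ F^{-i}$, in which the increments and derivatives of the terms decay geometrically. To pass from $F^{-j}$ to $F^j$, note that $|F^{-j}(F^j(x)\pm D^i)-x|\ge c\lambda^i/g$. For (b) see \cite[Chapter 2]{Ba}; the cone method of \cite{Li}, applied to a fixed iterate, gives uniform constants.

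\subsection{Notations and definitions}

We write $s=\rho+1$ and $\ell=\log n$, and $\|t\|_\T$ is the distance from $t$ to $\Z$. Constants $c,C$, and those implied by $\asymp$, depend only on the parameters of $\cE$. All statements are for $n$ large in terms of these parameters. The minimax risk in the model (\ref{model}) is
\[
R_{n,k}=\inf_{\hat f}\ \sup_{F\in\cE}\ \E\|\hat f-f_F\|_{\mathbb L^2[0,1]}.
\]
A map $G\in\cE$ \emph{fits the data} if $G^k(X_i)\equiv X_{i+1}\pmod 1$ for all $i<n$. The true map does so. Our estimator is $f_G$ for any such $G$. Since $\cE$ is compact for the uniform distance, $G$ can be chosen measurably.

\subsection{Results}

\begin{theorem}[Before the critical lag]\label{th1}
Let $\rho>0$ and $\Lambda^k\le(n/\log^7n)^{\rho+1}$. For every $F\in\cE$, with probability at least $1-n^{-\rho}$, all the maps $G\in\cE$ that fit the data satisfy
\[
\|G-F\|_\infty\le C\Big(\frac{\log^5n}{n}\Big)^{\rho+1},\qquad
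\|f_G-f_F\|_\infty\le C\,\frac{\log^{5\rho+1}n}{n^\rho}.
\]
Moreover $c\,n^{-\rho}\le R_{n,k}\le Cn^{-\rho}\log^{5\rho+1}n$.
\end{theorem}

\begin{theorem}[After the critical lag]\label{th2}
Let $\rho\ge2$. There is $b=b(\rho)$ such that, if $D^k\ge n^{\rho+1}\log^bn$, then
\[
c\,n^{-\rho/(2\rho+1)}\le R_{n,k}\le Cn^{-\rho/(2\rho+1)}.
\]
\end{theorem}

\begin{theorem}[Low regularity]\label{th3}
Let $0<\rho<2$ and $\Lambda=D$. For every $\beta\in(0,1)$ there are $\varepsilon>0$ and $C_\beta$ such that $R_{n,k}\le C_\beta\, n^{-(1-\beta)\rho}$ whenever $D^k\le n^{\rho+1+\varepsilon}$.
\end{theorem}

\noindent\textbf{Remarks.}
\begin{itemize}
\item For $\Lambda=D$, the three theorems show that (\ref{cutoff}) holds if and only if $\rho\ge2$.
\item The lower bounds are proved for the $\mathbb L^1$ loss. The upper bounds of Theorems~\ref{th1} and~\ref{th3} are proved for the uniform loss.
\item The observations are exact, and we make no claim about the cost of computing the estimator.
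\item We do not determine the rate between the two thresholds when $\Lambda>D$, nor the exact rate beyond $k_n^*$ when $\rho<2$.
\end{itemize}

\section{Models, applications and extensions}\label{sec:models}

\subsection{Conjugates of the linear map}\label{sec:conj}

Let $f$ be a positive periodic density and $\phi(x)=\int_0^xf$. The map $F=\phi^{-1}\circ(D\phi)$ preserves $f$, and $(F^j)'=D^jf/(f\circ F^j)$. Hence $F\in\cE$ as soon as $\|f-1\|_{C^\rho}$ is small enough.

When $\Lambda=D$, every $F\in\cE$ has this form. Indeed $\phi_F=\lim_jD^{-j}F^j$ is then Lipschitz and satisfies $\phi_F\circ F=D\phi_F$. Differentiating gives $\mathcal L\phi_F'=\phi_F'$, so $\phi_F'=f_F$.

For such maps the variables $U_i=\phi(X_i)$ are uniform and $U_{i+1}=D^kU_i\bmod1$. The integers $\lfloor D^kU_i\rfloor$ are disjoint blocks of digits of $U_1$, so they are independent. Completing each block with fresh digits gives
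\begin{equation}\label{couple}
V_1,\dots,V_n\ \text{ i.i.d. uniform on }[0,1],\qquad |U_i-V_i|\le D^{-k}.
\end{equation}
Thus the sample is very close to an independent one on both sides of the cutoff.

For $D=2$ and reversed time, this is the Bernoulli autoregression considered in \cite{RW}, transformed to have marginal density $f$. If $\rho=2$, the rate drops from about $n^{-2}$ to $n^{-2/5}$ at the lag $3\log_2n$.

\subsection{Nonlinear maps}

If $\lambda<D<\Lambda$, the class $\cE$ contains every map of degree $D$ that fixes $0$ and is close enough to $x\mapsto Dx$ in $C^{\rho+1}$. An example is $Dx+a\sin(2\pi x)$ for small $a\ne0$, which is not smoothly conjugate to a linear map. The ratio of the lags in Theorems~\ref{th2} and~\ref{th1} tends to $\log\Lambda/\log D$. It is therefore arbitrarily close to $1$ on small neighbourhoods of the linear map.

\subsection{Sampled process}

The lower bound of Theorem~\ref{th2} holds for all deterministic observation times whose successive gaps $k_i$ satisfy $D^{k_i}\ge n^{\rho+1}\log^bn$. The proof only requires replacing $D^k$ by $D^{k_i}$ in the relation between $U_i$ and $U_{i+1}$. This covers the scheme $i\mapsto i2^n$ of \cite{RW}. For expanding maps, wide spacing weakens the dependence at the cost of a power of $n$ in the minimax rate.

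\section{Proof of the Theorems}\label{sec:proofs}

We use an elementary property of polynomials. Suppose that $v$ is within $\tau$ of a polynomial of degree less than $\alpha$ on an interval $I$. Suppose also that $|v|\le\tau$ either on a subset of measure $c|I|$, or at $\lceil\alpha\rceil$ points with mutual distances at least $c|I|$. Then the Remez inequality, or Lagrange interpolation, gives
\begin{equation}\label{remez}
\sup_I|v|\le C\tau.
\end{equation}
In particular, if $v$ is periodic and the set $Y$ meets every arc of length $h$,
\begin{equation}\label{sampling}
\|v\|_\infty\le C\sup_Y|v|+Ch^\alpha\|v\|_{C^\alpha}.
\end{equation}
We also use the interpolation inequality $\|v'\|_\infty\le C\|v\|_\infty^{1-1/\alpha}\|v\|_{C^\alpha}^{1/\alpha}$ for $\alpha>1$.

For $G,\tilde G\in\cE$, put $t=\|G-\tilde G\|_\infty$ and $\Gamma_j=G^{-j}\circ\tilde G^j$. By [H2],
\begin{equation}\label{shadow}
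\|\Gamma_{j+1}-\Gamma_j\|_\infty\le M\lambda^{-j-1}t,\qquad
\|G^{-j}-\tilde G^{-j}\|_\infty\le Ct,\qquad
\|G^j-\tilde G^j\|_\infty\le C\Lambda^jt.
\end{equation}
The last two bounds follow by summing the first.

The first two lemmas serve for Theorem~\ref{th1}. The data give $F^k(X_i)$ only modulo $1$. Lemma~\ref{lem1} says that it is enough to recover the integer parts.

\begin{lemma}[Integer parts determine the map]\label{lem1}
Let $k$ exceed a large constant. If $G,\tilde G\in\cE$ and $G^k=\tilde G^k$, as real numbers, on a set that meets every arc of length $h_0$, then $\|G-\tilde G\|_\infty\le Ch_0^s$.
\end{lemma}

Now fix $F\in\cE$ and $k\asymp\ell$. Put $P=F^k$, $h=\Lambda^{-k/s}/\ell$, $\tau=h^s$, and
\[
S(G)=\{x:\ P(x)\notin G^k([x-\tau,x+\tau])+\Z\}.
\]
This set is periodic, and $|S(G)|$ denotes its measure in one period.

\begin{lemma}[Counting approximate roots]\label{lem2}
Let $0<\delta\le1/\ell$. The maps $G\in\cE$ with $|S(G)|\le\delta$ can be divided into at most $\exp(C\ell^2+C\ell\delta/h)$ groups, within each of which $\|G^k-\tilde G^k\|_\infty<1$. If $\delta\le ch$, all these maps satisfy $\|G^k-F^k\|_\infty<1$.
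\end{lemma}

The other two lemmas serve for Theorem~\ref{th2}, whose hypotheses they assume. For a constant $p_0=p_0(\rho)\ge3$, chosen in the proof of Lemma~\ref{lem4}, set
\[
L=\ell^2,\qquad u=L^{-p_0},\qquad K=u^{-s-2},\qquad J=\lceil n^{1/(2\rho+1)}\rceil,\qquad H=n\ell^2/J.
\]
Define $b$ by $\ell^b=K\ell^{2\rho+3}$. Let $N$ be the least power of $D$ with $N\ge n^s\ell^b$, so that $N$ divides $D^k$.

For $x\in(0,1)^n$ write $y_i=nx_i$. Call $x$ \emph{regular} if every sequence $z_1,\dots,z_p$ of points $y_i$ with distinct indices, $p\ge1$, satisfies
\begin{equation}\label{regular}
\prod_{j=1}^p\dist\big(z_j,\{0,n,z_1,\dots,z_{j-1}\}\big)>L^{-p}.
\end{equation}
The set $\cR$ of regular points is open.

\begin{lemma}[Regular samples]\label{lem3}
In the model of Section~\ref{sec:conj} with $f\le3/2$, the sample belongs to $\cR$ with probability at least $1-C/\ell$.
\end{lemma}

Fix a smooth $\chi\ge0$, supported in $[-1,1]$, with $\sum_{j\in\Z}\chi(t-j)=1$. Consider the functions
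\[
\chi_\gamma(y)=Kr^s(y/r-j)^l\,\chi(y/r-j),\qquad \gamma=(r,j,l),
\]
where $r\in[n^{-2},H]$ is a power of $2$, $l\in\{0,1,2\}$, and $j$ is an integer with $[r(j-1),r(j+1)]\subset(0,n)$. There are at most $Cn^3$ of them. For $a\in\Z^{n-1}$, put $a_0=a_n=0$ and
\[
q_i=D^ka_i/N\in\Z,\qquad w_i=q_i-D^{-k}q_{i-1}.
\]
Call $a$ a \emph{resonance} of $x$ if $|\sum_{i=1}^nw_i\chi_\gamma(y_i)|\le1$ for every $\gamma$. Let $\Theta(x)$ be the number of resonances.

\begin{lemma}[Counting resonances]\label{lem4}
For a suitable $p_0$, we have $\int_\cR\Theta(x)\,dx\le2\exp(2\rho J/\ell)$.
\end{lemma}

\subsection{Proof of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem1}]
On the given set $\Gamma_k=\id$. By (\ref{shadow}), $|\Gamma_j-\id|\le C\lambda^{-j}t$ there for $j\le k$. The periodic function $\Gamma_j-\id$ has $C^s$ norm at most a constant $C_j$, so (\ref{sampling}) gives
\[
\|\Gamma_j-\id\|_\infty\le C\lambda^{-j}t+C_j'h_0^s,
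\]
with $C$ independent of $j$. The identity $G\circ\Gamma_{j+1}=\Gamma_j\circ\tilde G$ yields
\[
t\le M\|\Gamma_{j+1}-\id\|_\infty+\|\Gamma_j-\id\|_\infty\le C\lambda^{-j}t+C_j''h_0^s.
\]
Fix $j$ with $C\lambda^{-j}\le1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem2}]
For $G\in\cE$ and $0\le j\le k$, define the deck transformation $\sigma_j(x)=G^{-j}(G^j(x)+1)$. Then $\sigma_0(x)=x+1$ and
\begin{equation}\label{deck}
\sigma_{j-1}=\sigma_j^D,\qquad G^k\circ\sigma_j=G^k+D^{k-j},\qquad
\sigma_j'\asymp1,\qquad \sigma_j(x)-x\asymp 1/(G^j)'(x).
\end{equation}
The last two relations follow from (a). If $g=(G^j)'(x)$, property (a) also shows that the $C^s$ seminorm of $\sigma_j$ on $[x,x+A/g]$ is at most $C_Ag^\rho$. We shall encode $G$ by a few values of the $\sigma_j$ near one point. Note that $\Lambda^k\tau=\ell^{-s}$.

\medskip\noindent\emph{Step 1: a base point.}
Let $|S(G)|\le\delta$. Outside $S(G)$, property (a) gives
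\begin{equation}\label{agree}
\|G^k(x)-P(x)\|_\T\le C\tau(G^k)'(x)=o(1).
\end{equation}
Let $Z(G)$ be the union of $S(G)$ and of the set where $(G^k)'/P'\notin[1/C_1,C_1]$, for a large constant $C_1$.

We claim that $|Z(G)|\le C\delta$. Suppose that an interval $G^{-k}([i,i+1])$, $i\in\Z$, contains a point where $(G^k)'>C_1P'$. By (a), $P$ varies by at most $1/2$ on this interval, whereas $G^k$ makes a full turn with bounded distortion. By (\ref{agree}), a fixed proportion of the interval lies in $S(G)$. The points where $P'>C_1(G^k)'$ are treated in the same way, using the intervals $P^{-1}([i,i+1])$. This proves the claim.

By the Hardy--Littlewood maximal inequality, there is $x_*\in[0,1]\setminus Z(G)$ such that $|Z(G)\cap I|\le C\delta|I|$ for all intervals $I\ni x_*$. Round $x_*$ down to a point $x_0\in\Lambda^{-k}\Z$. Then
\begin{equation}\label{base}
(G^k)'(x_0)\asymp P'(x_0),\qquad |Z(G)\cap I|\le C\delta|I|\quad\text{if } I\ni x_0,\ |I|\ge\Lambda^{-k}/M.
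\end{equation}

\noindent\emph{Step 2: the code.}
For $1\le j\le k$, let $g_j$ be the power of $2$ with $g_j\le(G^j)'(x_0)<2g_j$. For a suitable constant $A$,
\[
W_j:=[x_0,\sigma_{j-1}(x_0)]\subset[x_0,x_0+A/g_j].
\]
Starting from $x_0$, cover the latter interval with consecutive \emph{cells of level $j$}, of length $h_j=(\tau g_j^{-\rho})^{1/s}$. We have $g_jh_j=(\tau g_j)^{1/s}=o(1)$. On two adjacent cells, $\sigma_j$ is within $C\tau$ of a polynomial of degree less than $s$.

A point $x$ is \emph{good at level $j$} if neither $x$ nor $\sigma_j(x)$ lies in $Z(G)$. A cell is \emph{defective} if more than a quarter of it is not good. By (\ref{deck}) and (\ref{base}), the total number of defective cells is at most
\[
\sum_{j=1}^k\frac{C\delta}{g_jh_j}=\frac{C\delta}h\sum_{j=1}^kg_j^{-1/s}\le\frac{C'\delta}h .
\]
The \emph{code} of $G$ lists $x_0$, the numbers $g_j$ and the defective cells. For each defective cell of level $j$, it also lists the values of $\sigma_j$ at $\lceil s\rceil$ equally spaced points, rounded to $\tau\Z$. There are at most $\exp(C\ell^2+C\ell\delta/h)$ codes. If $\delta\le ch$, no cell is defective.

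It remains to prove $\|G^k-\tilde G^k\|_\infty<1$ in two cases:
\begin{itemize}
\item $\tilde G$ has the same code as $G$;
\item $G$ has no defective cell and $\tilde G=F$, so that $Z(\tilde G)=\emptyset$.
\end{itemize}
We use the cells of $G$ in both cases. Let $\tilde\sigma_j$ be the deck transformations of $\tilde G$ and $v_j=\sigma_j-\tilde\sigma_j$. We show by downward induction on $j$ that
\begin{equation}\label{claim}
|v_j|\le B\tau\quad\text{on all cells of level }j,
\end{equation}
where the constant $B$ does not depend on $j$.

\medskip\noindent\emph{Step 3: propagation within a level.}
Assume that $(\tilde G^j)'(x_0)\asymp g_j$. Then $v_j$ is within $C\tau$ of a polynomial on any two adjacent cells. Consider a cell on which
\begin{equation}\label{nowrap}
|P(\sigma_j(x))-P(\tilde\sigma_j(x))|\le1/2 .
\end{equation}
If the cell is defective, the code gives $|v_j|\le\tau$ at $\lceil s\rceil$ equally spaced points.

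Otherwise, at least half of its points are good for both maps. At such a point $x$, the relations (\ref{deck}) and the definition of $Z(G)$ give
\[
P'(x)\asymp(G^k)'(x)\asymp(G^k)'(\sigma_j(x))\asymp P'(\sigma_j(x)).
\]
Apply (\ref{agree}) at $x$ and at $\sigma_j(x)$ to get $\|P(\sigma_j(x))-P(x)\|_\T\le C\tau P'(x)$. The same bound holds for $\tilde\sigma_j$. Hence
\[
\|P(\sigma_j(x))-P(\tilde\sigma_j(x))\|_\T\le C\tau P'(\sigma_j(x)).
\]
By (\ref{nowrap}) the left side is an ordinary absolute value, and (a) gives $|v_j(x)|\le C\tau$.

For either kind of cell, (\ref{remez}) shows that $|v_j|\le B\tau$ on the cell and on the next one. Since $M\Lambda^kB\tau\le1/2$, the next cell satisfies (\ref{nowrap}). Therefore (\ref{claim}) holds as soon as $(\tilde G^j)'(x_0)\asymp g_j$ and the first cell satisfies (\ref{nowrap}).

\medskip\noindent\emph{Step 4: the induction.}
For $j=k$, the derivatives are comparable by (\ref{base}). Let $I=[x_0,x_0+A'/g_k]$ with $A'$ a large constant. On $I$, the function $G^k-P$ is $Cg_k$-Lipschitz. It is within $o(1)$ of $\Z$ outside a set of measure $C\delta/g_k=o(1/g_k)$. It is thus within $o(1)$ of a single integer on all of $I$. The same is true of $\tilde G^k-P$. On the first cell, $P\circ\sigma_k$ and $P\circ\tilde\sigma_k$ therefore both equal $P+1+o(1)$, which gives (\ref{nowrap}).

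Suppose that (\ref{claim}) holds at level $j+1$. If $x\in[x_0,\sigma_{j+1}(x_0)]$, the points $\sigma_{j+1}^i(x)$, $0\le i<D$, lie in $W_{j+1}$. Since $\sigma_j=\sigma_{j+1}^D$ and $\tilde\sigma_{j+1}$ has bounded derivative, we get $|v_j(x)|\le CB\tau$. This interval contains the first cell of level $j$, which therefore satisfies (\ref{nowrap}).

Moreover $|v_j(x_0)|=o(1/g_j)$, so $\tilde\sigma_j(x_0)-x_0$ is within a factor $2$ of $\sigma_j(x_0)-x_0$. By (\ref{deck}), $(\tilde G^j)'(x_0)\asymp g_j$, with constants independent of $j$ and $B$. Step 3 completes the induction.

\medskip\noindent\emph{Step 5: conclusion.}
Let $\Delta=G^k-\tilde G^k$, a periodic function. For $x\in W_j$,
\[
|\Delta(\sigma_j(x))-\Delta(x)|=|\tilde G^k(\tilde\sigma_j(x))-\tilde G^k(\sigma_j(x))|\le C\ell^{-s}.
\]
Every point of $W_j$ equals $\sigma_j^i(x')$ for some $0\le i<D$ and $x'\in[x_0,\sigma_j(x_0)]$. Start from any point of $W_1=[x_0,x_0+1]$ and apply this for $j=1,\dots,k$. We reach a point of $[x_0,\sigma_k(x_0)]$, and $\Delta$ has changed by at most $Ck\ell^{-s}=o(1)$. On this last interval the oscillation of $\Delta$ is $o(1)$, by Step 4. Since $\Delta(0)=0$, we conclude that $\|\Delta\|_\infty=o(1)$.
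\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem3}]
Insert $z_1,\dots,z_p$ into $[0,n]$ one at a time. Splitting an interval into lengths $a$ and $a'$ multiplies the product of all lengths by $aa'/(a+a')\le\min(a,a')$. So if (\ref{regular}) fails, the $p$ points cut $[0,n]$ into intervals whose lengths have product at most $nL^{-p}$.

Use (\ref{couple}), where now $D^{-k}\le n^{-3}$. With probability $1-O(n^{-1/2})$, the points $0,n,nV_1,\dots,nV_n$ are $n^{-3/2}$-separated. The points $nX_i$ are then in the same order, and their spacings are at least half as large.

The longest of $p+1$ intervals has length at least $n/(p+1)$. A failure of (\ref{regular}) thus gives $p$ points $nV_i$ for which the other $p$ lengths have product at most $\epsilon_p=(p+1)2^{p+1}L^{-p}$. The expected number of such separated sets of points is at most
\[
(p+1)\int_{[n^{-3/2},n]^p}\frac{\epsilon_p}{g_1\cdots g_p}\,dg\le2(p+1)^2(6\ell/L)^p .
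\]
The sum over $p\ge1$ is $O(1/\ell)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem4}]
Let $x\in\cR$. By (\ref{regular}) with $p=1,2$, the $y_i$ are at distance at least $1/L$ from $\{0,n\}$ and at least $1/(nL^2)$ from each other. If $p\ge2$ of them lie in an interval of length $1$, then $L^{-p}\le n(p-1)^{-(p-1)}$. This forces $p\le3L$.

\medskip\noindent\emph{Step 1: test functions.}
Let $a$ be a resonance. Let $I$ be a closed interval, possibly a point, and let $r\in[n^{-2},H]$ be a power of $2$ with $2r<\dist(I,\{0,n\})$. Denote by $\chi_{I,r}$ the sum of the functions $\chi(\cdot/r-j)$ for which $[r(j-1),r(j+1)]$ meets $I$. It takes values in $[0,1]$, equals $1$ on $I$, and vanishes at distance $2r$ or more from $I$. For $z\in I$ and $l\le2$, expanding each term in the functions $\chi_\gamma$ gives
\begin{equation}\label{test}
\Big|\sum_iw_i(y_i-z)^l\chi_{I,r}(y_i)\Big|\le C(1+|I|/r)^3\,\frac{r^{l-s}}K .
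\end{equation}
Take $I=\{y_i\}$ and $r\asymp1/(nL^2)$ small enough to isolate $y_i$. Then $|w_i|\le C(nL^2)^s/K\le n^s$. By induction on $i$,
\begin{equation}\label{apriori}
|q_i|\le2n^s,\qquad |w_i-q_i|\le2n^s/N\le1/K .
\end{equation}
Consequently, if $l=0$ and the support of $\chi_{I,r}$ has length at most $1$, replacing $w$ by $q$ in (\ref{test}) changes the sum by at most $3L/K=o(1)$.

\medskip\noindent\emph{Step 2: neutral runs.}
Call $q_i$ the \emph{charge} of $y_i$. Arrange the points with nonzero charge in increasing order, and divide them into \emph{runs} by cutting at every gap of length at least $u$. A run has at most $3L$ points and length at most $3Lu$.

Apply (\ref{test}) to the convex hull of a run, with $l=0$ and $u/8<r\le u/4$. The total charge of the run is $O(L^3u^2)+o(1)=o(1)$. It is an integer, so it is zero. Each run is therefore either a \emph{pair}, or a \emph{long run} with at least three points.

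The \emph{type} of a nonzero resonance is the list of the indices of its charged points, from left to right, together with the division into runs. There are at most $2^mn^m$ types with $m$ charged points. The factor $n^m$ cancels when the charged coordinates $x_i$ are changed into $y_i$.

Fix a type and the uncharged coordinates. Let $\mathcal I$ be the number of resonances of this type, integrated over the charged $y_i$ subject to $x\in\cR$. We shall prove
\begin{equation}\label{goal}
\mathcal I\le n^{2\rho n/H}(L^{C_0}u)^m,
\end{equation}
where $C_0\ge0$ depends on $\rho$ but not on $p_0$. The lemma follows by taking $p_0=C_0+3$ and summing over $m$. All exponents of $L$ below are independent of $p_0$.

\medskip\noindent\emph{Step 3: a weight.}
Number the runs so that the long runs come first. Let $z_j$ be the leftmost point of run $j$, and put
\[
d_j=\dist(z_j,\{0,n,z_1,\dots,z_{j-1}\})\ge u .
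\]
Denote the successive gaps inside a long run by $g_1,\dots,g_p$, omitting the index $j$. Apply (\ref{regular}) to the leftmost points of the long runs, followed by their other points from left to right. This gives $\prod_{\rm long}(d_jg_1\cdots g_p)\ge L^{-m}$. The gaps are less than $1$, so
\begin{equation}\label{weight}
1\le L^{\rho m}\prod_{\rm long}\Big(d_j^\rho\,g_p\prod_{i=1}^{p-2}g_i^\rho\Big).
\end{equation}
We multiply the integrand of $\mathcal I$ by the right side.

\medskip\noindent\emph{Step 4: integration over the pivots.}
The \emph{pivots} are the last point of each pair and the last two points of each long run. Fix all the charges and all the other points. Let $z_j^+$ be the leftmost point of the next run to the right, or $n$ if there is none. Run $j$ lies in
\[
I_j=[z_j,\ \min(z_j+3Lu,\ z_j^+-u)],
\]
which does not depend on any pivot. The distance from $I_j$ to $\{0,n\}\cup I_1\cup\dots\cup I_{j-1}$ is at least $\max(u,d_j-3Lu)\ge d_j/(4L)$.

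Put $\bar d_j=\min(d_j,H)$. Apply (\ref{test}) to $I_j$, with $z=z_j$ and $\bar d_j/(20L)<r\le\bar d_j/(10L)$. Here $|I_j|/r\le60L^2$, and the test function vanishes on runs $1,\dots,j-1$. So, given the pivots of the later runs, the sum $\sum w_i(y_i-z_j)^l$ over the pivots of run $j$ lies in a fixed interval of length
\[
L^C\bar d_j^{\,l-s}/K,\qquad l=1,2 .
\]
We can therefore integrate over the pivots of run $1$, then over those of run $2$, and so on. By (\ref{apriori}), $|w_i|\ge|q_i|/2$ at charged points.
\begin{itemize}
\item For a pair whose pivot has charge $q$, the constraint $l=1$ leaves measure at most $L^C\bar d_j^{\,-\rho}/(K|q|)$.
\item For a long run, write the pivots as $z_j+t<z_j+t'$, with charges $q,q'$. The map
\[
(t,t')\mapsto(wt+w't',\ wt^2+w't'^2)
\]
has Jacobian $2ww'(t'-t)$. It is injective on $\{t<t'\}$, because its second coordinate is strictly monotone there along each level line of the first. Hence the integral of the weight $g_p=t'-t$ is at most $L^C\bar d_j^{\,1-2\rho}/(K^2|qq'|)$.
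\end{itemize}
The points $z_j$ with $d_j>H$ are $H$-separated, so there are at most $n/H$ of them. Replacing every $\bar d_j$ by $d_j$ thus costs a factor at most $n^{2\rho n/H}$.

\medskip\noindent\emph{Step 5: the charges and the remaining points.}
Let $y^{(0)}<\dots<y^{(p)}$ be a long run, and let $1\le i\le p-2$. Apply (\ref{test}) with $I=\{y^{(i-1)}\}$, $l=0$ and $g_i/4<r\le g_i/2$, and replace $w$ by $q$. The resulting constraint involves no pivot. Given the preceding charges in the run, it leaves at most $C(1+g_i^{-s}/K)$ values for the charge of $y^{(i-1)}$. With the weight from (\ref{weight}), the gap $g_i$ contributes at most
\[
C\int_{n^{-2}}^ug^\rho(1+g^{-s}/K)\,dg\le Cu .
\]
By (\ref{apriori}), the sum of $1/|q|$ over the charge of a pivot is at most $C\ell$. One charge remains in each run, and neutrality determines it.

Finally integrate over the $z_j$, in decreasing order of $j$. The type confines $z_j$ between two specified consecutive points of $\{0,n,z_1,\dots,z_{j-1}\}$, and $d_j$ is its distance to the nearer one. The integrand is $d_j^{-\rho}$ for a pair, and $d_j^{\rho}d_j^{1-2\rho}=d_j^{1-\rho}$ for a long run. Since $\rho\ge2$,
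\[
\int_u^n(t^{-\rho}+t^{1-\rho})\,dt\le C\ell u^{-\rho}.
\]
As $u^{-\rho}/K=u^3$, a pair contributes at most $L^Cu^3$ in all. A long run with $p+1$ points contributes at most $L^Cu^3(Cu)^{p-2}$. Together with the factor $L^{\rho m}$ in (\ref{weight}), this proves (\ref{goal}).
\end{proof}

\subsection{Proof of the theorems}

Fix a nonzero smooth function $\omega$ supported in $(0,1)$, and a small constant $c_0>0$. For an integer $Q$ and $\theta\in\{0,1\}^Q$, define on $[0,1]$
\begin{equation}\label{bumps}
\phi_\theta(x)=x+c_0\sum_{j=0}^{Q-1}\theta_jQ^{-s}\omega(Qx-j).
\end{equation}
By Section~\ref{sec:conj}, this gives a map in $\cE$ with invariant density $\phi_\theta'$.

\begin{proof}[Proof of Theorem~\ref{th1}]
A map that fits the data also fits them at every multiple of the lag. We replace $k$ by its largest multiple that satisfies the hypothesis. Then $k\asymp\ell$ and $h\ge\ell^6/n$.

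Going backwards in time, let $Y_i=X_{n-i\lceil\ell^2\rceil}$. Each $P(Y_i)$ is observed modulo $1$. Given $Y_1,\dots,Y_{i-1}$, the conditional expectation of $v(Y_i)$ is $(\mathcal L^j(vf_F)/f_F)(Y_{i-1})$ for some $j\ge\ell^2$. By (b), the conditional law of $Y_i$ is within Wasserstein distance $C\kappa^{\ell^2}$ of $f_F$.

The conditional quantile coupling (see \cite{DP}) then gives variables $Y_i^*$ with density $f_F$, independent of $(Y_j,Y_j^*)_{j<i}$, such that $\E|Y_i-Y_i^*|\le C\kappa^{\ell^2}$. Outside an event of probability smaller than any power of $1/n$, all these distances are at most $n^{-3s}$.

Divide the $Y_i$ into consecutive batches, numbered $0,\dots,\lceil\ell\rceil+1$, each of size $m\asymp n/\ell^3$. Outside another such event, batch $0$ meets every arc of length $h_0=\ell^5/n$.

Among the maps that fit batch $0$, call $G$ and $\tilde G$ \emph{equivalent} if $G^k=\tilde G^k$ on this batch as real numbers. This is the case whenever $\|G^k-\tilde G^k\|_\infty<1$. By Lemma~\ref{lem1}, each equivalence class has diameter at most $Ch_0^s=o(\tau)$. Choose a representative in each class, using batch $0$ only.

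Let $\nu_r$ be the number of classes that contain a map fitting batches $0,\dots,r$. The class $\cE$ is covered by $\exp(Ct^{-1/s})$ uniform balls of radius $t$ (see \cite{KT}). Taking $t=c\Lambda^{-k}$ and using (\ref{shadow}), we get
\[
\log\nu_0\le C\Lambda^{k/s}\le Cn/\ell^7 .
\]

Suppose that a class with representative $G$ contains a map that fits $Y_i$. By (\ref{shadow}), $G^{-k}(P(Y_i)+a)$ is within $o(\tau)$ of $Y_i$ for some integer $a$. Since $G^{-k}(P+a)$ is $Cn^s$-Lipschitz, it follows that $Y_i^*\notin S(G)$.

Given batches $0,\dots,r$, all the $Y_i^*$ of batch $r+1$ avoid $S(G)$ with probability at most $\exp(-cm|S(G)|)$. Take a union bound over the $\nu_r$ classes. Outside an event of probability $n^{-\rho-2}$, the representative of every class counted by $\nu_{r+1}$ satisfies
\[
|S(G)|\le\delta_r:=C(\log\nu_r+\ell)/m\le1/\ell .
\]
Since $mh\ge c\ell^3$, Lemma~\ref{lem2} gives
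\[
\log\nu_{r+1}\le C\ell^2+C\ell\delta_r/h\le C'\ell^2+\tfrac13\log\nu_r .
\]
For $r=\lceil\ell\rceil$ we obtain $\log\nu_r\le C\ell^2$, and so $\delta_r\le C\ell^5/n=o(h)$. By the last assertion of Lemma~\ref{lem2}, only the class of $F$ remains after the final batch. Every $G$ that fits the data therefore satisfies $t:=\|G-F\|_\infty\le Ch_0^s$.

By interpolation, $\|G'-F'\|_\infty\le Ch_0^\rho$. The formula for $\log(F^{-j})'$ and (\ref{shadow}) give
\[
\|\log(G^{-j})'-\log(F^{-j})'\|_\infty\le Cj\big(h_0^\rho+t^{\min(\rho,1)}\big)\le Cjh_0^\rho .
\]
Now $\mathcal L^j1(y)=\sum_{0\le i<D^j}(F^{-j})'(y+i)$, and likewise for $G$. Take $j$ a large multiple of $\ell$ and apply (b) to both maps. We get $\|f_G-f_F\|_\infty\le C\ell h_0^\rho$. The densities are bounded, so the upper bound on $R_{n,k}$ follows.

For the lower bound, use (\ref{bumps}) with $Q=2n$ and write $X_i=\phi_\theta^{-1}(U_i)$. Changing $\theta_j$ alters the sample only if some $U_i$ lies in $[j/Q,(j+1)/Q]$. This has probability at most $1/2$. The same change alters the density by $cQ^{-s}$ in $\mathbb L^1$, on that interval only. Assouad's lemma (see \cite{Ts}) gives an $\mathbb L^1$ risk of at least $cQ^{1-s}\ge c'n^{-\rho}$.
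\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
\emph{Upper bound.} Let $e_j(x)=e^{2\pi\mathrm ijx}$. By (b),
\[
|\operatorname{cov}(e_j(X_1),e_j(X_{1+i}))|\le C\min(1,|j|\kappa^{ik}).
\]
Since $k\ge c\ell$, the sum over $i\ge0$ is bounded uniformly for $|j|\le J$. The projection estimator on these frequencies has integrated variance at most $CJ/n$. Its squared bias is at most $CJ^{-2\rho}$ by Jackson's theorem.

\medskip\noindent\emph{The prior.} Use (\ref{bumps}) with $Q=J$. By the Varshamov--Gilbert bound (see \cite{Ts}), there is a set $\mathcal T$ of at least $2^{J/8}$ vectors $\theta$ whose densities $\phi_\theta'$ are $c_1J^{-\rho}$-separated in $\mathbb L^1$.

Let $\nu=2\lceil3\ell\rceil$. Let the $\xi_\gamma$ be independent, with density proportional to $(\sin(\pi t/\nu)/(\pi t/\nu))^\nu$. The Fourier transform of this density is a $\nu$-fold convolution of multiples of the indicator of $[-1/(2\nu),1/(2\nu)]$. Hence
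\begin{equation}\label{band}
\E e^{2\pi\mathrm it\xi_\gamma}=0\qquad\text{for }|t|>1 .
\end{equation}
Also $\PP(|\xi_\gamma|>\nu)\le C\sqrt\nu\,\pi^{-\nu}\le n^{-5}$, so the event $\Xi=\{\max_\gamma|\xi_\gamma|\le\nu\}$ has probability $1-o(1)$. Put
\[
\psi_\xi(x)=N^{-1}\sum_\gamma\xi_\gamma\chi_\gamma(nx),\qquad \phi_{\theta,\xi}=\phi_\theta+\psi_\xi .
\]
There are $O(\ell)$ scales, and at each scale the supports have bounded overlap. Since $Kn^s/N\le\ell^{-2\rho-3}$, on $\Xi$ we have
\[
\|\psi_\xi\|_{C^s}\le C\ell^2\frac{Kn^s}N=o(1),\qquad
\|\psi_\xi'\|_\infty\le C\ell\,\frac{Kn^s}N\Big(\frac Hn\Big)^\rho=o(J^{-\rho}).
\]
So for $\xi\in\Xi$, the function $\phi=\phi_{\theta,\xi}$ defines a map in $\cE$. Its invariant density $f=\phi'$ satisfies $\|f-1\|_\infty\le Cc_0J^{-\rho}$.

\medskip\noindent\emph{A bound on the mixture.} With $V_i$ as in (\ref{couple}) and $c_0$ small,
\[
\E\prod_if(\phi^{-1}(V_i))=\Big(\int f^2\Big)^n\le\exp(n\|f-1\|_\infty^2)\le e^{J/40}.
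\]
Replacing $V_i$ by $U_i$ changes the product by a factor $1+o(1)$, because $f$ is Lipschitz. By Markov's inequality and Lemma~\ref{lem3}, the sample $X$ belongs with probability $1-o(1)$ to the open set
\[
\cR_{\theta,\xi}=\Big\{x\in\cR:\ \prod_if(x_i)<e^{J/20}\Big\}.
\]

Let $\mathcal K_T$ be the Fej\'er kernel of order $T$. As $T\to\infty$, the law of $X$ on the torus is the weak limit of the laws with densities
\[
\Phi_T(x,\xi)\prod_{i=1}^nf(x_i),\qquad
\Phi_T(x,\xi)=\prod_{i<n}\mathcal K_T\big(D^k\phi_{\theta,\xi}(x_i)-\phi_{\theta,\xi}(x_{i+1})\big).
\]
The function $\Phi_T$ is defined and nonnegative for every $\xi$, including those outside $\Xi$. Expand each Fej\'er kernel in its Fourier series, whose coefficients lie in $[0,1]$. The term indexed by $a\in\Z^{n-1}$ depends on $\xi$ through the factor
\[
\exp\Big(2\pi\mathrm i\sum_\gamma\xi_\gamma\sum_iw_i\chi_\gamma(y_i)\Big).
\]
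By (\ref{band}), its expectation vanishes unless $a$ is a resonance. Therefore $\E_\xi\Phi_T(x,\xi)\le\Theta(x)$ for all $T$ and $\theta$.

Write $\PP_\theta$ for the joint law of $\xi$ and of the sample. For every open set $O$, the portmanteau theorem and Fatou's lemma give
\begin{equation}\label{dom}
\PP_\theta\big(\xi\in\Xi,\ X\in O\cap\cR_{\theta,\xi}\big)\le e^{J/20}\int_{O\cap\cR}\Theta(x)\,dx .
\end{equation}
The right side is a finite measure in $O$, by Lemma~\ref{lem4}. By outer regularity, (\ref{dom}) extends to all Borel sets.

\medskip\noindent\emph{Conclusion.} For any estimator $\hat f$, the sets $O_\theta=\{x:\|\hat f-\phi_\theta'\|_1<c_1J^{-\rho}/2\}$, $\theta\in\mathcal T$, are disjoint. The measure on the right of (\ref{dom}) does not depend on $\theta$. So Lemma~\ref{lem4} gives
\[
\frac1{|\mathcal T|}\sum_{\theta\in\mathcal T}\PP_\theta(\xi\in\Xi,\ X\in O_\theta)
\le o(1)+2^{1-J/8}e^{J/20+2\rho J/\ell}=o(1).
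\]
If $\xi\in\Xi$ and $X\notin O_\theta$, then $\|\hat f-\phi_{\theta,\xi}'\|_1\ge c_1J^{-\rho}/3$. The maximal risk is thus at least $cJ^{-\rho}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
Constants may now depend on $\beta$. We call an event \emph{overwhelming} if its probability is $1-O(e^{-n^c})$. Write $N=D^k$. By Theorem~\ref{th1}, we may assume $n^{s-\varepsilon}\le N\le n^{s+\varepsilon}$.

Among the maps that fit the data, choose $G$ such that $\phi_G$ is uniformly closest to the empirical distribution function. The periodic function $\psi=\phi_G\circ\phi_F^{-1}-\id$ is bounded in $C^s$, and
\[
N\psi(U_i)\equiv\psi(U_{i+1})\pmod1,\qquad \|f_G-f_F\|_\infty\le C\|\psi'\|_\infty .
\]
By (\ref{couple}) and the Dvoretzky--Kiefer--Wolfowitz inequality, $\|\psi\|_\infty\le n^{-1/3}$ on an overwhelming event. Interpolation then gives $\|\psi'\|_\infty\le Cn^{-\rho/(3s)}$. Hence
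\begin{equation}\label{near}
\|N\psi(V_i)\|_\T\le n^{-\rho/(4s)},\qquad i<n .
\end{equation}
Fix any $H\in[n^\beta,n]$. We show that, on an overwhelming event, every such $\psi$ satisfies
\begin{equation}\label{boot}
\|\psi'\|_\infty\le C(H/n)^\rho\quad\Longrightarrow\quad\|\psi'\|_\infty\le C'(Hn^{-\varepsilon}/n)^\rho .
\end{equation}
Applying this to the finitely many values $H=n,n^{1-\varepsilon},n^{1-2\varepsilon},\dots$ proves the theorem.

Let $\zeta=\rho+\max(\rho-1,0)$. The assumption $\rho<2$ means exactly that $\zeta<s$. Fix an integer $p$ such that $\zeta p<s(p-2)$ and $s/(p-1)\le\rho/(4s)$. Put
\[
u=(n^{2\varepsilon}/H)^{1/(p-1)},\qquad r=u/n,\qquad \eta=n^\varepsilon u^s .
\]
At $\varepsilon=0$ we have $\eta^{p-2}(H/u)^\zeta=H^{(\zeta p-s(p-2))/(p-1)}$, a negative power of $H$. So for $\varepsilon$ small enough, uniformly in $H$,
\begin{equation}\label{small}
u\le1,\qquad n^{-\rho/(4s)}\le\eta=o(1),\qquad \eta^{p-2}(H/u)^\zeta=o(1),\qquad 2\varepsilon\le\rho(\beta-\varepsilon).
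\end{equation}

We use only a Poisson number of the $V_i$, with mean $n/2$. This number is less than $n$ on an overwhelming event. Take consecutive intervals of length $r$, and cut each into $2p$ equal parts. An interval is \emph{occupied} if each of its $p$ even-numbered parts contains exactly one point. This has probability of order $u^p$. Rescale an occupied interval to $[0,1]$. Its points $t_1,\dots,t_p$ are independent and uniform in their respective parts.

Assume the left side of (\ref{boot}). By Taylor's formula and interpolation, $N\psi$ is within $C\eta$ of a polynomial $\alpha_0+\alpha_1t+\alpha_2t^2$ on the rescaled interval, where
\[
|\alpha_1|\le C\eta(H/u)^\rho,\qquad|\alpha_2|\le C\eta(H/u)^{\max(\rho-1,0)} .
\]
Reduce $\alpha_0$ modulo $1$, and round the three coefficients to $\eta\Z$. This gives a deterministic list of at most $C\eta^{-1}(H/u)^\zeta$ polynomials $\pi$. Call an occupied interval \emph{rigid} if no listed $\pi$ with $\max_{[0,1]}|\pi'|\ge1/2$ satisfies $\|\pi(t_j)\|_\T\le C\eta$ for all $j$.

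For such a $\pi$, the derivative is affine. Thus $|\pi'|\ge c\max|\pi'|$ on all but at most one of the $p$ parts. On each of those parts, $\|\pi(t_j)\|_\T\le C\eta$ has probability $O(\eta)$. By a union bound and (\ref{small}), an occupied interval fails to be rigid with probability at most $C\eta^{p-2}(H/u)^\zeta=o(1)$.

An arc of length $Hn^{-\varepsilon}/n$ therefore contains on average at least $cHn^{-\varepsilon}u^{p-1}=cn^\varepsilon$ rigid intervals. Distinct intervals are independent. So, on an overwhelming event, every arc of this length contains a rigid interval.

On a rigid interval, (\ref{near}) forces the listed polynomial that approximates $N\psi$ to have $\max|\pi'|<1/2$. Then $N\psi$ is within $\eta$ of the same integer at all $p$ points. By the mean value theorem, some point of the interval satisfies
\[
|\psi'|\le C\eta/(Nr)\le Cn^{2\varepsilon-\rho}\le C(Hn^{-\varepsilon}/n)^\rho .
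\]
Inequality (\ref{sampling}), applied to $\psi'\in C^\rho$, now gives (\ref{boot}).
\end{proof}

\end{document}
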